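# Exact minimax risk for generalized functional linear models with attractive spatial dependence of any strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact asymptotic minimax risk for the parameter function in the spatial generalized functional linear model of Kim, Kaiser and Dai, when one spatial field is observed and the true model is not truncated. The responses are binary or bounded counts on any graph of bounded degree. The dependence parameter may lie in any bounded subset of $[0,\infty)$, and no mixing condition is imposed on the responses. The covariates are Gaussian curves with known eigenfunctions, polynomially decaying eigenvalues and a separable, nondegenerate, summable spatial correlation. The parameter function ranges over a Sobolev ellipsoid, with the variance of the linear predictor bounded away from zero. We show that spatial dependence enters the minimax risk through a single information number, and that shrinking a truncated maximum likelihood estimator attains this risk. On the square lattice with stationary covariates, the model has a unique Gibbs distribution, and the risk is given by Pinsker's formula with a deterministic information. On that lattice, composite likelihood with slowly growing blocks is efficient, whereas Besag's pseudo-likelihood is strictly inefficient at every positive value of the dependence parameter.

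## 1. Introduction

Regression of a scalar response on a curve is well understood for independent observations. Müller and Stadtmüller (2005) developed inference for generalized functional linear models by truncating a basis expansion. Minimax rates were obtained by Hall and Horowitz (2007) for the linear model and by Dou, Pollard and Zhou (2012) for exponential families. For the linear model with Gaussian errors, Meister (2011) proved equivalence with a white noise problem, which leads to sharp constants of the kind found by Pinsker (1980).

Responses recorded over a map are rarely independent. Kim, Kaiser and Dai (2024) introduced the spatial generalized functional linear model (SGFLM), which places a functional covariate in a centered Markov random field. They fit it by pseudo-likelihood. Their main theorems concern a truncated model observed on many independent copies of a fixed lattice. Their simulations suggest that the accuracy of the estimated parameter function changes with the dependence parameter $\eta$, and they warn of degenerate behavior when $\eta$ is large. They leave open the untruncated model and spatially correlated covariates. This raises a basic question: how accurately can the parameter function be recovered from a single field, and by which method?

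Existing theory for a single field addresses other aspects of the problem. Daskalakis, Dikkala and Panageas (2019) and Mukherjee et al. (2024) give convergence rates for logistic regression on networks. Miles and Bhattacharya (2026) construct confidence intervals in sparse high-dimensional models. Comets and Janžura (1998) and Deb (2025) prove studentized limit theorems for pseudo-likelihood scores. These results do not identify an optimal constant for an infinite-dimensional parameter. That requires the full likelihood, whose usual quadratic approximation can fail at a phase transition, even with one parameter (see Xu and Mukherjee, 2022).

We answer the question for bounded count responses, $\eta\ge0$, Gaussian covariates with known eigenfunctions, and a covariate effect bounded away from zero. On every graph of bounded degree, the error of the truncated likelihood estimator is Gaussian noise of an identified level, apart from a small error of scale. This yields the exact minimax risk and an estimator attaining it. On the square lattice we also prove that the covariate removes the phase transition, that the intractable normalizing constant can be avoided without loss, and that pseudo-likelihood is inefficient whenever $\eta>0$. No exceptional values of $\eta$ are excluded.

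Several ideas are borrowed. Chatterjee (2015) combined positive association with Gaussian integration by parts to bound correlations in the random field Ising model. The uniqueness proof follows the strategy of Aizenman and Wehr (1990). A lower deviation bound for partition functions adapts a method of Talagrand (2003), and rotation invariance is used as in El Karoui et al. (2013). Two further steps are needed here. First, centering makes the external field a non-monotone function of the covariates, so the correlation arguments do not apply directly. We recover monotonicity on a local event and then transfer the resulting bound to all sites. Second, we bound the likelihood over the intercept, the dependence parameter and the signal strength without expanding it in those three directions.

Section 2 describes the model and Section 3 the estimators. The theorems are stated in Section 4, and Section 5 discusses their limits. The assumptions are collected in the Appendix, and all proofs are in the Supplement.

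## 2. Model

Section 2.1 recalls the facts about Markov random fields that we use. The functional covariate enters in Section 2.2, and Section 2.3 gives an example.

### 2.1. Review of Attractive Markov Random Fields

Let $V$ be a graph with $n$ sites. Write $N_i$ for the neighbors of $i$, and $\bar N_i=N_i\cup\{i\}$. The responses $y_i$ take values in $\{0,\dots,q\}$, and $Y_i=\sum_{l\in N_i}y_l$. Given positive weights $\pi_0,\dots,\pi_q$, a field $h\in\mathbb R^n$ and $\eta\ge0$, consider the auto-model (Besag, 1974)

$$
\mu(y)\ \propto\ \Big(\prod_i\pi_{y_i}\Big)\exp\Big\{h\cdot y+\eta\sum_{\{i,l\}\text{ an edge}}y_iy_l\Big\}. \tag{1}
$$

The FKG inequality (Fortuin, Kasteleyn and Ginibre, 1971) states that increasing functions of $y$ have nonnegative covariance under (1). Conditioning on some of the responses gives a law of the same form, which is stochastically increasing in the conditioned values.

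On $\mathbb Z^2$, the laws in growing boxes with boundary values $q$ and $0$ converge monotonically to Gibbs distributions $\mu^+$ and $\mu^-$. Every Gibbs distribution lies stochastically between these two, so there is only one if their means agree (see Georgii, Häggström and Maes, 2001).

### 2.2. Spatial Generalized Functional Linear Model

Let $B(x)=\log\sum_k\pi_ke^{kx}$ and $\kappa=B'$. Each site carries a centered curve $X_i\in L^2[0,1]$. The SGFLM with canonical link has full conditional distributions

$$
\begin{aligned}
P(y_i=k\mid y_{-i},X)&=\pi_k\exp\{kA_i-B(A_i)\},\\
A_i&=u_i+\eta\sum_{l\in N_i}\{y_l-\kappa(u_l)\},\\
u_i&=\alpha+\langle\beta,X_i\rangle .
\end{aligned} \tag{2}
$$

The joint law given $X$ is (1), with $h_i=u_i-\eta\sum_{l\in N_i}\kappa(u_l)$. We observe one realization of $(X,y)$, and the parameter is $\theta=(\alpha,\eta,\beta)$.

In a known orthonormal basis $\{\phi_j\}$, write

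$$
X_i=\sum_{j\ge1}\lambda_j^{1/2}\xi_{ij}\phi_j,\qquad \beta=\sum_{j\ge1}\beta_j\phi_j .
$$

The vectors $\xi_j=(\xi_{ij})_{i\in V}$ are independent $\mathsf N(0,R)$, where $R$ is a spatial correlation matrix. The eigenvalues satisfy $\lambda_j\sim c_\lambda j^{-a}$. Neither $R$ nor the $\lambda_j$ need be known.

The linear predictor has variance $\sigma^2=\sum_j\lambda_j\beta_j^2$. For a compact set $\mathcal A\subset\mathbb R\times[0,\infty)$, the parameter space is

$$
\Theta=\Big\{\theta:\ (\alpha,\eta)\in\mathcal A,\ \ \sum_jj^{2s}\beta_j^2\le Q,\ \ \sigma\ge\sigma_0\Big\}.
$$

### 2.3. Binary Conditional Model

With $q=1$ and $\pi_0=\pi_1=1$, the function $\kappa$ is logistic, and (2) is the centered autologistic model of Caragea and Kaiser (2009). Raising all linear predictors by the same amount changes $h_i$ at the rate

$$
1-\eta\sum_{l\in N_i}\kappa(u_l)\{1-\kappa(u_l)\}.
$$

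With four neighbors and $\eta>1$, this rate takes both signs. Carter and Calder (2026) illustrate how poorly the responses can follow the covariates under strong dependence. Our results include this range.

## 3. Maximum Composite Likelihood Estimation

For a nonrandom set $F\subset V$, define

$$
l_F(\theta)=\log P_\theta(y_{V\setminus F}\mid y_F,X).
$$

When $F=\emptyset$, this is the full log likelihood. When $F$ cuts the graph into small blocks, it is a sum of block conditional log likelihoods, a familiar type of composite likelihood (see Friel, 2012).

Let $p=\lfloor n^\gamma\rfloor$. The estimator $\hat\theta=(\hat\alpha,\hat\eta,\hat\beta)$ maximizes $l_F$ subject to

$$
|\alpha|\le K,\qquad 0\le\eta\le K,\qquad \beta\in\operatorname{span}(\phi_1,\dots,\phi_p),\qquad n^{-1}\sum_i\langle\beta,X_i\rangle^2\le K^2. \tag{3}
$$

Ties are broken lexicographically in $(\alpha,\eta,(\langle\beta,X_i\rangle)_{i\in V})$. Only the estimator is truncated; the data follow (2).

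We write $\hat\beta^{\mathrm{PL}}$ for the estimator defined in the same way from the pseudo-likelihood $\sum_i\log P_\theta(y_i\mid y_{-i},X)$ of Besag (1975). This is the criterion used by Kim, Kaiser and Dai (2024).

The final step is blockwise shrinkage, in the manner of Cavalier and Tsybakov (2002). Put $\ell=\log n$, $j_1=\lceil\ell^6\rceil$ and $j_{k+1}=j_k+\lceil j_k/\ell\rceil$. The frequency blocks are those sets $\mathcal B=\{j_k,\dots,j_{k+1}-1\}$ that lie in $\{1,\dots,p\}$.

Let $\hat\lambda_j=n^{-1}\sum_i\langle X_i,\phi_j\rangle^2$. Denote by $\hat e_{\mathcal B}$ the average of $\hat\lambda_j\hat\beta_j^2$ over $\mathcal B$, and by $\hat v^2$ its average over $p/2<j\le p$. For $j\in\mathcal B$, set

$$
\tilde\beta_j=\hat c_{\mathcal B}\hat\beta_j,\qquad 
\hat c_{\mathcal B}=\Big(1-\frac{\hat v^2}{\hat e_{\mathcal B}}\Big)\mathbb I\{\hat e_{\mathcal B}>(1+\ell^{-1/2})\hat v^2\}. \tag{4}
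$$

Set $\tilde\beta_j=\hat\beta_j$ for $j<j_1$, and $\tilde\beta_j=0$ beyond the last block.

## 4. Asymptotic Inference

We work in the expanding lattice context: there is one field, and $n\to\infty$. Section 4.1 defines the information, and Section 4.2 states the results.

### 4.1. Notation

The derivative of $l_F$ with respect to $u_i$ is $T_i-\mathsf E(T_i\mid X,y_F)$, where

$$
T_i=y_i-\eta\kappa'(u_i)Y_i .
$$

Define the information per site by

$$
\mathcal I_n^F=\frac1n\sum_{i,l\in V}R_{il}\operatorname{Cov}(T_i,T_l\mid X,y_F),\qquad \mathcal I_n=\mathcal I_n^\emptyset . \tag{5}
$$

This is a bounded random variable, and we do not assume that it converges. Its law depends on $\theta$ only through $\vartheta=(\alpha,\eta,\sigma)$. With $\lambda_*=\max_j\lambda_jj^{-2s}$, the range of $\vartheta$ is $\mathcal T=\mathcal A\times[\sigma_0,(Q\lambda_*)^{1/2}]$.

Set

$$
\omega=2s+a+1,\qquad r=\frac{2s}{\omega},\qquad 
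P_*=\frac{\omega^{1-r}}{a+1}\Big\{\frac{s}{c_\lambda(a+s+1)}\Big\}^{r}.
$$

For $\iota>0$ and a nonnegative sequence $x$, let

$$
\Psi(\iota;x)=\sum_j\frac{x_j}{1+n\iota\lambda_jx_j}.
$$

This is the risk of the best linear shrinkage of coefficients $\pm x_j^{1/2}$ observed with noise variances $(n\iota\lambda_j)^{-1}$. Finally, define

$$
\mathcal R_n=\sup\Big\{\mathsf E_\vartheta\Psi(\mathcal I_n;x):\ \vartheta\in\mathcal T,\ \ \sum_jj^{2s}x_j\le Q-\sigma^2/\lambda_*\Big\}. \tag{6}
$$

### 4.2. Main Results

The first theorem gives the distribution of the likelihood estimator. The second gives the minimax risk. The last two concern the square lattice.

**Theorem 1.** *Suppose that Assumptions (A1)–(A4) hold. On an extension of the probability space,*

$$
\hat\beta_j=(1+\Delta_n)\beta_j+v_n\lambda_j^{-1/2}\zeta_j,\qquad j=1,\dots,p, \tag{7}
$$

*where $\Delta_n$ and $v_n$ are random scalars, and $\zeta\sim\mathsf N(0,I_p)$ is independent of $(u,y)$. There are $c,C>0$ such that, for all large $n$ and all $\theta\in\Theta$, with probability at least $1-n^{-c}$,*

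$$
|\Delta_n|\le C(p/n)^{1/2}\log n,\qquad |n\mathcal I_n^Fv_n^2-1|\le n^{-c}.
$$

The Fisher information for the intercept is the unweighted sum of all $n^2$ covariances in (5), so it is sensitive to long-range dependence. The information for a high-frequency coefficient of $\beta$ weights these covariances by $R$, and remains of order $n$. The next theorem shows that this second quantity determines the risk.

**Theorem 2.** *Under Assumptions (A1)–(A3), $\mathcal R_n\asymp n^{-r}$ and*

$$
\inf_{\bar\beta}\ \sup_{\theta\in\Theta}\mathsf E_\theta\|\bar\beta-\beta\|^2=\{1+o(1)\}\,\mathcal R_n,
$$

*where the infimum is over all estimators. If also (A4) holds with $F=\emptyset$ and $\gamma<(a+1)/\omega$, then the estimator (4) satisfies*

$$
\sup_{\theta\in\Theta}\mathsf E_\theta\|\tilde\beta-\beta\|^2=\{1+o(1)\}\,\mathcal R_n .
$$

**Remark 1.** The conditions on the truncation level are $1/\omega<\gamma<\min\{1/2,(a+1)/\omega\}$. This interval is nonempty for all $s>0$ and $a>1$. Apart from the choice of $\gamma$ and $K$, the estimator does not use $s$ or $Q$. For example, with the decay $a=2$ used in the simulations of Kim, Kaiser and Dai (2024), the choice $\gamma=1/3$ works for all $0<s<3$.

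Under the square lattice assumption (L), extend $u$ to a stationary Gaussian field on $\mathbb Z^2$ with mean $\alpha$ and covariance $\sigma^2\varrho$.

**Theorem 3.** *Suppose that Assumptions (A1)–(A3) and (L) hold.*

*(a) For every $\vartheta\in\mathcal T$ and almost every $u$, the conditionals (2) on $\mathbb Z^2$ have a unique Gibbs distribution. The function*

$$
I(\vartheta)=\sum_{k\in\mathbb Z^2}\varrho(k)\,\mathsf E\operatorname{Cov}(T_0,T_k\mid u)
$$

*is positive and continuous on $\mathcal T$.*

*(b) The minimax risk satisfies*

$$
\lim_{n\to\infty}n^r\inf_{\bar\beta}\sup_{\theta\in\Theta}\mathsf E_\theta\|\bar\beta-\beta\|^2
=P_*\max_{\vartheta\in\mathcal T}\frac{(Q-\sigma^2/\lambda_*)^{1-r}}{I(\vartheta)^r}.
$$

*(c) Let $F$ consist of the sites with a coordinate divisible by an integer $L_n$, where $L_n\to\infty$ and $L_n\le n^{1/4}$. If (A4) holds with $\gamma<(a+1)/\omega$, then the estimator (4) based on $l_F$ attains the limit in (b).*

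**Remark 2.** The blocks in (c) may grow arbitrarily slowly. If $L_n^2=o(\log n)$, their normalizing constants can be computed by enumeration. One evaluation of $l_F$ then costs $O(np)$ operations, the same order as for the pseudo-likelihood.

To compare with pseudo-likelihood, put $S_i=T_i-\mathsf E(T_i\mid u)$ and

$$
\psi_i=y_i-\kappa(A_i)-\eta\kappa'(u_i)\sum_{l\in N_i}\{y_l-\kappa(A_l)\}
$$

on $\mathbb Z^2$. For stationary fields, write $[f,f']=\sum_k\varrho(k)\mathsf E(f_0f'_k)$. Then $I=[S,S]$, and the corresponding Godambe information is $I_{\mathrm{PL}}=[\psi,S]^2/[\psi,\psi]$.

**Theorem 4.** *Suppose that Assumptions (A1)–(A4) and (L) hold, with $F$ empty or as in Theorem 3(c). For every fixed $\theta\in\Theta$ with $\eta>0$,*

$$
\frac{\|\hat\beta^{\mathrm{PL}}-\beta\|^2}{\|\hat\beta-\beta\|^2}\ \longrightarrow\ \frac{I(\vartheta)}{I_{\mathrm{PL}}(\vartheta)}>1\qquad\text{in probability}.
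$$

## 5. Concluding Remarks

Under our assumptions, spatial dependence leaves the rate for estimating $\beta$ unchanged. It affects the minimax constant only by replacing the sample size with $n\mathcal I_n$. Formula (5) shows how correlation among the covariates and dependence among the responses combine in this effective sample size.

The proofs use $\eta\ge0$, Gaussian covariates and $\sigma_0>0$ in an essential way. We have not treated estimated eigenfunctions or unbounded responses. The theorems concern global maximizers of criteria that need not be concave, and they give no guarantee for a particular optimization routine. They also do not give limit laws for $\hat\alpha$, $\hat\eta$, or the standardized quadratic forms studied by Kim, Kaiser and Dai (2024).

## Appendix: Assumptions

All constants below, and the weights $\pi_0,\dots,\pi_q$ with $q\ge1$, are fixed as $n\to\infty$.

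**(A1)** Every site has at least one and at most $d$ neighbors.

**(A2)** The covariates are as in Section 2.2, with $\lambda_j>0$, $\lambda_jj^a\to c_\lambda>0$ and $a>1$. The matrix $R$ has unit diagonal, and

$$
R\succeq K_0^{-1}I_n,\qquad \max_i\sum_l|R_{il}|\le K_0 .
$$

Assumption (A1) allows irregular maps and lattices of any dimension. Assumption (A2) includes independent curves.

**(A3)** The set $\mathcal A\subset\mathbb R\times[0,\infty)$ is nonempty and compact, $s>0$, and $0<\sigma_0^2<Q\lambda_*$.

**(A4)** We have $1/\omega<\gamma<1/2$, $\mathcal A\subset[-K,K]\times[0,K]$ and $K\ge2(Q\lambda_*)^{1/2}$. Either $F=\emptyset$, or $|F|\le n/2$ and each connected component of $V\setminus F$ has at most $n^{1/2}$ sites.

Assumption (A4) concerns only the estimator. The last assumption is used in Theorems 3 and 4.

**(L)** The graph is the box $\{1,\dots,\sqrt n\}^2$ with four-nearest or eight-nearest neighborhoods, and $R_{il}=\varrho(i-l)$ for a fixed function $\varrho$.

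## Supplement

### S1. Proofs of the Main Theorems

#### S1.1. Conventions and auxiliary lemmas

Put

$$
\varepsilon=\tfrac1{10}\min\{\gamma,\ \tfrac12-\gamma,\ \gamma\omega-1\},\qquad \rho=\ell\,(p/n)^{1/2},\qquad p_0=pn^{-\varepsilon/2}.
$$

When a statement does not assume (A4), fix any $\gamma$ and $K$ that satisfy it. Constants $c,C$ and all $o(\cdot)$ terms are uniform in the parameter, and $n$ is large. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$. The Euclidean norm is $|\cdot|$, and other vector norms carry a subscript.

We use the following standard inequalities, in which $g$ is a standard Gaussian vector.

- If $f$ is $1$-Lipschitz, then $\operatorname{Var}f(g)\le1$ and $P\{|f(g)-\mathsf Ef(g)|>x\}\le2e^{-x^2/2}$. For a Borel set $\mathcal K$, $P(g\in\mathcal K)\,P\{\operatorname{dist}(g,\mathcal K)\ge x\}\le e^{-x^2/4}$ (Ledoux, 2001).
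- With probability at least $1-2e^{-x}$, $|g^\top Hg-\operatorname{tr}H|\le C(\|H\|_F\sqrt x+\|H\|_{\rm op}x)$. This is the Hanson–Wright inequality (Rudelson and Vershynin, 2013).
- In a smooth model with a smooth, compactly supported product prior, the Bayes squared error for a coordinate is at least $1/(i_1+i_2)$. Here $i_1$ is the prior mean of the Fisher information for that coordinate, and $i_2$ is the Fisher information of its prior density. This is the van Trees inequality (Gill and Levit, 1995).

Let $\mu$ be the true law of $y$ given $(X,y_F)$, and write $\mu(f)$ for expectations. Write $T=Jy$, where $J_{il}=\mathbb I(i=l)-\eta\kappa'(u_i)\mathbb I(l\in N_i)$. Put

$$
m=\mu(y),\qquad S(y)=J(y-m),\qquad M=\mu(SS^\top),\qquad \mathcal I=\mathcal I_n^F=n^{-1}\mu(S^\top RS).
$$

All derivatives of $\kappa$ are bounded, and $\kappa'(x)\ge ce^{-|x|}$. The matrices $J$ and $R$ have bounded absolute row and column sums. For $i\notin F$, conditioning on $y_{-i}$ gives $M_{ii}\ge\mu\{\kappa'(A_i)\}\ge ce^{-|u_i|}$. Since $|u|^2\le Cn$ w.o.p.,

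$$
\mathcal I\le C\ \text{ always},\qquad \mathcal I\ge c\ \text{ w.o.p.} \tag{S1}
$$

**Coordinates.** Let $b=(\lambda_j^{1/2}\beta_j)_j$, so that $|b|=\sigma$, and let $b^{(p)}$ be its truncation at $p$. Then

$$
|b-b^{(p)}|^2\le Cp^{1-\omega}\le C(p/n)n^{-10\varepsilon}. \tag{S2}
$$

Let $W$ be the projection of $\mathbb R^p$ onto the orthogonal complement of $b$ in sequence space. Put $z=\sigma^{-1}\sum_jb_j\xi_j$, and $G\delta=\sum_j\delta_j\xi_j$ for $\delta\in W$. The map $G$ is independent of $(z,y)$, and $G\delta\sim\mathsf N(0,|\delta|^2R)$.

Each candidate in (3) has coefficients $b'=\sigma'b/\sigma+\delta$, for some $\sigma'\in\mathbb R$ and $\delta\in W$. We identify it with $(\vartheta',\delta)$, where $\vartheta'=(\alpha',\eta',\sigma')$. Its linear predictor is $\alpha'\mathbf 1+\sigma'z+G\delta$. Its squared distance from the truth is

$$
\mathsf d^2=|\vartheta'-\vartheta|^2+|\delta|^2=(\alpha'-\alpha)^2+(\eta'-\eta)^2+|b'-b|^2 .
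$$

Let $\Lambda(\vartheta',\delta)$ be the value of $l_F$ at this point minus its true value. By (1),

$$
\Lambda(\vartheta',\delta)=E_{\vartheta'}(y)+G\delta\cdot S(y)+w\cdot(y-m)-\log\mu\big(e^{E_{\vartheta'}+G\delta\cdot S+w\cdot(\,\cdot\,-m)}\big). \tag{S3}
$$

Here $E_{\vartheta'}$ is the change in the exponent of (1) from $(\vartheta,0)$ to $(\vartheta',0)$. It does not involve $G$. The remainder is $w=h(\vartheta',\delta)-h(\vartheta',0)-J^\top G\delta$, and Taylor's formula gives

$$
|w_l|\le C\sum_{i\in N_l}\big\{(G\delta)_i^2+|\vartheta'-\vartheta|(1+|z_i|)\,|(G\delta)_i|\big\}. \tag{S4}
$$

For $\vartheta'=\vartheta$ and a fixed $\delta$ with $n|\delta|^2\le p$, we have w.o.p.

$$
|w|_1\le C|G\delta|^2\le Cp,\qquad |G\delta\cdot S(y)|\le p,\qquad \mu(e^{2G\delta\cdot S})\le e^{Cp}. \tag{S5}
$$

The last bound follows by integrating over $G$ and applying Markov's inequality.

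**Nets.** W.o.p., $|z|+\|G\|_{\rm op}\le C\sqrt n$, so $\Lambda$ is $Cn$-Lipschitz on bounded sets. Such a set has an $n^{-2}$-net with at most $e^{Cp\ell}$ points. Suppose a bound on $\Lambda$ fails at each net point with probability at most $Ce^{-cp\ell^2}$. Then it holds w.o.p. on the whole set, up to an additive $o(1)$. The same applies to the pseudo-likelihood.

The following lemmas are proved in Section S2. Write $\mu^t\propto e^{t|y|_1}\mu$.

**Lemma 1.** *For each $\eta_0>0$ there are an interval $U$ of length one and constants $t_0,c>0$ with the following property. If $\eta_0\le\eta\le K$, $|t|\le t_0$, and $u_l\in U$ for all $l\in\bar N_i$, then*

$$
\kappa(A_i+t)-\eta\kappa'(u_i)Y_i-cY_i
$$

*is increasing in the integer $Y_i$.*

For $i\notin F$, the first two terms are the conditional mean of $T_i$ given $y_{-i}$ under $\mu^t$.

**Lemma 2.** *There is $t_0>0$ such that, uniformly for $|t|\le t_0$, $(\alpha,\eta)\in\mathcal A$ and $\sigma_0\le\sigma\le K$,*

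$$
\mathsf E\operatorname{Var}_{\mu^t}(|y|_1)\le n^{3/2+o(1)}.
$$

Lipschitz constants of functions of $y$ refer to the norm $|\cdot|_1$.

**Lemma 3.** *There is an event $\mathcal G$, determined by $(u,y_F)$, with $P(\mathcal G)\ge1-n^{-\varepsilon}$. On $\mathcal G$, every $1$-Lipschitz function $f$ and every $w\in\mathbb R^n$ satisfy*

$$
\mu\{|f-\mu(f)|>n^{1-2\varepsilon}\}\le e^{-pn^{3\varepsilon}},\qquad 
\mu\{|w\cdot(y-m)|>(q+1)|w|n^{1/2-\varepsilon}\}\le e^{-pn^{3\varepsilon}} .
$$

**Lemma 4.** *Let $\mathcal Q(\delta)=G\delta\cdot S(y)-\frac12n\mathcal I|\delta|^2$. With probability at least $1-2n^{-\varepsilon}$, for all $|\vartheta'-\vartheta|\le\rho$ and $|\delta|\le\rho$,*

$$
\Lambda(\vartheta',\delta)\le\mathcal Q(\delta)+Cp_0,\qquad \Lambda(\vartheta,\delta)\ge\mathcal Q(\delta)-Cp_0 .
$$

**Lemma 5.** *Fix a parameter with $|\alpha'|\le K$, $0\le\eta'\le K$ and $|b'|\le2K$. Let $\mathcal H_i(y)$ be the Hellinger affinity between its full conditional at site $i$ and the true one. Suppose that $\mathcal U\subset V$ has at least $c_1n$ sites and that the sets $\bar N_i$, $i\in\mathcal U$, are disjoint. Then, with $c>0$ depending on $c_1$,*

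$$
\mathsf E\prod_{i\in\mathcal U}\mathcal H_i^2\le2e^{-cn\mathsf d^2}.
$$

#### S1.2. Proof of Theorem 1

*Step 1: a preliminary rate.* Let $\Xi=(\xi_1,\dots,\xi_p)$. The Hanson–Wright inequality and a net give $\|n^{-1}\Xi^\top\Xi-I_p\|_{\rm op}\le1/2$ w.o.p. The last constraint in (3) then implies $|b'|\le2K$, and it is satisfied whenever $|b'|\le0.8K$.

Choose $\mathcal U\subset V\setminus F$ as in Lemma 5, by greedy selection. The responses in $\mathcal U$ are conditionally independent given the others. Summing over them first and applying Cauchy–Schwarz gives

$$
\mathsf Ee^{\Lambda/2}\le\Big(\mathsf E\prod_{i\in\mathcal U}\mathcal H_i^2\Big)^{1/2}\le2e^{-cn\mathsf d^2}.
$$

By Markov's inequality and a net, w.o.p. every candidate with $\mathsf d\ge\rho$ has $\Lambda\le-cp\ell^2$.

The candidate $(\alpha,\eta,\sigma^2b^{(p)}/|b^{(p)}|^2)$ has coordinates $(\vartheta,\delta^\dagger)$, where $n|\delta^\dagger|^2\le Cpn^{-10\varepsilon}$ by (S2). By (S3) and (S5), its value of $\Lambda$ is at least $-Cp$ w.o.p. Hence the maximizer $(\hat\vartheta,\hat\delta)$ satisfies $\mathsf d\le\rho$ w.o.p.

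*Step 2: the length of the error.* Put $\delta^*=G^\top S(y)/(n\mathcal I)\in W$, so that

$$
\mathcal Q(\delta)=\tfrac12n\mathcal I\big(|\delta^*|^2-|\delta-\delta^*|^2\big).
$$

Given $(z,y)$, the vector $G^\top S$ is isotropic Gaussian with variance $S^\top RS$ in each direction. The function $S^\top RS$ is $C$-Lipschitz in $y$. By Lemma 3, it equals $n\mathcal I+O(n^{1-2\varepsilon})$ with probability $1-O(n^{-\varepsilon})$.

Let $P_0$ be the projection onto $W_0=\{\delta\in\mathbb R^p:\delta\cdot b=0\}$. This subspace of $W$ has dimension $p-1$ and codimension at most one. Thus, with probability $1-O(n^{-\varepsilon})$,

$$
|P_0\delta^*|^2=\frac{p}{n\mathcal I}\{1+O(n^{-\varepsilon})\},\qquad |\delta^*-P_0\delta^*|^2\le C\ell^2/n .
$$

The point $(\vartheta,\delta^\dagger+P_0\delta^*)$ is then a candidate in (3). By Lemma 4, its value of $\Lambda$ is at least $\mathcal Q(\delta^*)-Cp_0$. The upper bound in Lemma 4, applied at the maximizer, gives $n\mathcal I|\hat\delta-\delta^*|^2\le Cp_0$. Therefore

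$$
|P_0\hat\delta|^2=\frac{p}{n\mathcal I}\{1+O(n^{-\varepsilon/4})\}. \tag{S6}
$$

*Step 3: the direction of the error.* Write $\hat b=\hat x\,b^{(p)}+P_0\hat\delta$ with $\hat x$ scalar. Let $O$ be an orthogonal $p\times p$ matrix fixing $b^{(p)}$. Replacing $\Xi$ by $\Xi O$ preserves the law of the data, the vector $u$ and the column space of $\Xi$. It therefore preserves the fitted linear predictor, and it replaces $\hat b$ by $O^\top\hat b$.

Consequently, the direction of $P_0\hat\delta$ is uniform in $W_0$ and independent of $(u,y)$. If $P_0\hat\delta=0$, draw this direction independently. Multiply it by an independent $\chi_{p-1}$ variable, and add an independent standard normal component along $b^{(p)}$. The result is a vector $\zeta\sim\mathsf N(0,I_p)$ independent of $(u,y)$.

Equation (7) now holds with

$$
v_n=\frac{|P_0\hat\delta|}{|P_0\zeta|},\qquad \Delta_n=\hat x-1-v_n\frac{\zeta\cdot b^{(p)}}{|b^{(p)}|^2}.
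$$

Step 1 gives

$$
|\Delta_n|\le C\rho,\qquad v_n^2\le C\ell^2/n\qquad\text{w.o.p.} \tag{S7}
$$

The assertion about $n\mathcal Iv_n^2$ follows from (S6), because $|P_0\zeta|^2=p\{1+O(n^{-\varepsilon})\}$ w.o.p. ∎

#### S1.3. Proof of Theorem 2

We first recall Pinsker's calculation. Under $\sum_jj^{2s}x_j\le Q'$, the concave function $\Psi(\iota;\cdot)$ is maximized at

$$
x_j=(n\iota\lambda_j)^{-1}\{(k/j)^s-1\}_+,
$$

with $k$ chosen to exhaust the constraint. As $k\to\infty$, Riemann sums give

$$
Q'\sim\frac{s\,k^{\omega}}{n\iota c_\lambda(a+s+1)\omega},\qquad 
\Psi\sim\frac{s\,k^{a+1}}{n\iota c_\lambda(a+1)(a+s+1)} .
$$

Hence, uniformly for $0\le Q'\le2Q$ and $c\le\iota\le C$,

$$
\max_x\Psi(\iota;x)=P_*\,Q'^{\,1-r}(n\iota)^{-r}+o(n^{-r}). \tag{S8}
$$

Together with (S1), this shows that $\mathcal R_n\asymp n^{-r}$. Since $\Psi$ is subadditive in $x$, enlarging the constraint in (6) by $o(1)$ changes $\mathcal R_n$ by $o(n^{-r})$.

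**Upper bound.** We allow any $F$ in (A4), and prove the bound with $\mathcal I_n^F$ in place of $\mathcal I_n$ in (6).

Put $\bar b=(1+\Delta_n)b$ and $e_{\mathcal B}=|\bar b_{\mathcal B}|^2/|\mathcal B|$. Each block has at least $\ell^5$ elements. So w.o.p., for all blocks and for the set $\{p/2<j\le p\}$,

$$
\big||\zeta_{\mathcal B}|^2/|\mathcal B|-1\big|\le\ell^{-1},\qquad |\zeta_{\mathcal B}\cdot b_{\mathcal B}|\le\ell^{-1}|\mathcal B|^{1/2}|b_{\mathcal B}| .
$$

Also $\max_{j\le p}|\hat\lambda_j/\lambda_j-1|\le\ell^{-1}$ w.o.p. Write $\approx$ for equality up to a factor $1+O(\ell^{-1})$. By (7),

$$
\hat e_{\mathcal B}\approx e_{\mathcal B}+v_n^2,\qquad \hat v^2\approx v_n^2+e_*,\qquad 0\le e_*\le Cn^{-1-10\varepsilon}.
$$

The average loss in a block is

$$
\mathcal L_{\mathcal B}:=|\mathcal B|^{-1}|\hat c_{\mathcal B}\hat b_{\mathcal B}-\bar b_{\mathcal B}|^2\approx(1-\hat c_{\mathcal B})^2e_{\mathcal B}+\hat c_{\mathcal B}^2v_n^2 .
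$$

On the event in Theorem 1 we have $v_n^2\ge c/n$, so $\hat v^2\approx v_n^2$. If $\hat c_{\mathcal B}=0$, then $e_{\mathcal B}\le C\ell^{-1/2}v_n^2$. If $\hat c_{\mathcal B}>0$, then $e_{\mathcal B}\ge c\ell^{-1/2}v_n^2$, and

$$
1-\hat c_{\mathcal B}\approx\frac{v_n^2}{e_{\mathcal B}+v_n^2},\qquad 
\hat c_{\mathcal B}=\{1+O(\ell^{-1/2})\}\frac{e_{\mathcal B}}{e_{\mathcal B}+v_n^2}.
$$

In both cases,

$$
\mathcal L_{\mathcal B}\le\{1+o(1)\}\frac{e_{\mathcal B}v_n^2}{e_{\mathcal B}+v_n^2}. \tag{S9}
$$

Off that event, we still have $\{1-O(\ell^{-1})\}v_n^2\le\hat v^2\le C\ell^2/n$ w.o.p. If $\hat c_{\mathcal B}=0$, then $\mathcal L_{\mathcal B}=e_{\mathcal B}\le C\hat v^2$. Otherwise $\mathcal L_{\mathcal B}\le C\hat v^2$ and $e_{\mathcal B}\ge c\ell^{-1/2}\hat v^2$. Thus, w.o.p.,

$$
\mathcal L_{\mathcal B}\le C\ell^3\min(e_{\mathcal B},1/n). \tag{S10}
$$

Define $x_j=\lambda_j^{-1}|b_{\mathcal B}|^2/|\mathcal B|$ for $j\in\mathcal B$, and $x_j=0$ outside the blocks. Within a block, $j$ and $\lambda_j$ vary by factors $1+o(1)$. Moreover,

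$$
\sum_{j<j_1}j^{2s}\beta_j^2\ge\lambda_*^{-1}\sum_{j<j_1}b_j^2=\sigma^2/\lambda_*-o(1).
$$

It follows that $\sum_jj^{2s}x_j\le Q-\sigma^2/\lambda_*+o(1)$.

Three other contributions to the loss are $o(n^{-r})$ w.o.p.:

- The noise in the coordinates $j<j_1$ contributes at most $\ell^C/n$.
- The coordinates beyond the last block contribute at most $Cp^{-2s}$, and $\gamma>1/\omega$.
- The scale error contributes $\|\Delta_n\beta\|^2\le C\rho^2$, and $\gamma<1-r$.

By (S9), the loss on the event in Theorem 1 is w.o.p. at most $\Psi(\mathcal I;x)+o(n^{-r})$. The complement of that event has probability at most $n^{-c}$, and by (S10) the loss there is w.o.p. at most $C\ell^3n^{-r}$.

Finally, (3) gives $\|\tilde\beta\|^2\le Cp^a\|(n^{-1}\Xi^\top\Xi)^{-1}\|_{\rm op}$ on the whole sample space. The matrix $\Xi^\top\Xi$ dominates $K_0^{-1}$ times a Wishart matrix with $n\ge2p$ degrees of freedom. Hence the loss has a polynomially bounded second moment, and the remaining exceptional events contribute $o(n^{-r})$. This proves the upper bound.

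**Lower bound.** Take $F=\emptyset$, put $k_n=n^{1/\omega}$, and fix a small $\varepsilon_1>0$. Choose $(\vartheta,x)$ attaining (6) up to $o(n^{-r})$. By (S8), $Q'=Q-\sigma^2/\lambda_*$ is bounded away from zero.

Set $x_j=0$ outside $[\varepsilon_1k_n,k_n/\varepsilon_1]$, and cap the remaining $x_j$ at $(\varepsilon_1n\lambda_j)^{-1}$. By (S1), this reduces $\mathsf E\Psi$ by at most $C(\varepsilon_1^{a+1}+\varepsilon_1^{2s}+\varepsilon_1)n^{-r}$. From now on, constants may depend on $\varepsilon_1$.

Let $j_*$ attain $\lambda_*$. Let $Z_j$ be independent, with a common smooth, symmetric, compactly supported density of variance one and Fisher information at most $1+\varepsilon_1$. Fix $(\alpha,\eta)$, and let the prior $\Pi$ be the law of

$$
\beta=\sigma\lambda_{j_*}^{-1/2}\phi_{j_*}+\sum_j\{(1-\varepsilon_1)x_j\}^{1/2}Z_j\phi_j .
$$

The first term uses exactly $\sigma^2/\lambda_*$ of the ellipsoid constraint. Each of the other $O(k_n)$ terms uses at most $C/k_n$. By Hoeffding's inequality, $\Pi(\Theta)\ge1-e^{-ck_n}$. Estimators may be projected onto the ball of radius $Q^{1/2}$, so it suffices to bound the Bayes risk.

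A superscript $0$ will refer to the parameter with all $Z_j=0$. A fixed point in the support of $\Pi$ differs from it by some $\delta\in W$ with $n|\delta|^2\le Ck_n\le p$. The normalizing factor in (S3) is at least one, by Jensen's inequality. Therefore (S5) gives

$$
\mu^0\{(d\mu/d\mu^0)^2\}\le e^{Cp}\qquad\text{w.o.p.}
$$

By Lemma 3 and Cauchy–Schwarz, with probability tending to one, $|\mu(f)-\mu^0(f)|\le2n^{1-2\varepsilon}$ for all $1$-Lipschitz $f$. In particular, $|m-m^0|_1\le2n^{1-2\varepsilon}$. In the expression

$$
n\mathcal I=\mu\{(y-m)^\top J^\top RJ(y-m)\},
$$

replace $J$, $m$ and $\mu$ in turn by $J^0$, $m^0$ and $\mu^0$. The total change is $O(|G\delta|_1+n^{1-2\varepsilon})=o(n)$. Thus

$$
\mathsf E|\mathcal I-\mathcal I^0|\to0. \tag{S11}
$$

Given $X$, the Fisher information for $\beta_j$ is $\lambda_j\xi_j^\top M\xi_j$. At a point in the support of $\Pi$, and for $x_j>0$, write $\xi_j=c_jz+(1-c_j^2)^{1/2}g$. Here $z$ is the standardized linear predictor at that point, $c_j^2\le C/n$, and $g\sim\mathsf N(0,R)$ is independent of $z$.

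The covariances of the responses lie in $[0,q^2]$, so Lemma 2 gives $\mathsf E\|M\|_F^2\le n^{3/2+o(1)}$. Given $z$, the form $g^\top Mg$ has mean $n\mathcal I$ and variance at most $C\|M\|_F^2$. Also $c_j^2z^\top Mz\le Cn^{-1}|z|^2\|M\|_F$, which has mean $o(n)$. The cross term is handled by Cauchy–Schwarz. With (S11), we obtain

$$
\mathsf E|\xi_j^\top M\xi_j-n\mathcal I^0|=o(n),
$$

uniformly in $j$ and over the support of $\Pi$.

The van Trees inequality, applied conditionally on $X$, bounds the Bayes risk below by

$$
\begin{aligned}
&\mathsf E\sum_{j:\,x_j>0}\Big\{\lambda_j\int\xi_j^\top M\xi_j\,d\Pi+\frac{1+\varepsilon_1}{(1-\varepsilon_1)x_j}\Big\}^{-1}\\
&\qquad\ge\frac{1-\varepsilon_1}{1+\varepsilon_1}\,\mathsf E\Psi(\mathcal I^0;x)-o(n)\sum_j\lambda_jx_j^2 .
\end{aligned}
$$

The last term is $o(n^{-r})$, since $n\lambda_jx_j\le C$ and $\sum_jx_j\le Cn^{-r}$. Let $n\to\infty$ and then $\varepsilon_1\to0$. ∎

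#### S1.4. Proof of Theorem 3

*Step 1: uniqueness.* The case $\eta=0$ is immediate, so fix $\vartheta$ with $\eta>0$. By (A2), we may write $u=u^\circ+\sigma K_0^{-1/2}g$, where the $g_i$ are independent standard normal variables and $u^\circ$ is an independent stationary Gaussian field. The covariances are summable, so $(u^\circ,u)$ is ergodic under the shifts in $(2\mathbb Z)^2$.

Let $D_i=\mu^+(y_i)-\mu^-(y_i)\ge0$. Since $\mu^\pm(y_i)=\mu^\pm\{\kappa(A_i)\}$, stochastic ordering gives

$$
D_i\ge ce^{-|u_i|}\sum_{l\in N_i}D_l .
$$

Thus either all $D_i$ vanish or all are positive. By ergodicity, one of these alternatives has probability one. Suppose that all are positive.

In a box of side $L$, let $\Phi(u)$ be the log partition function with boundary values $q$, minus that with boundary values $0$. Only the boundary terms differ, so

$$
|\Phi(u)|\le CL\qquad\text{for all }u. \tag{S12}
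$$

Let $\Gamma:\mathbb R\to[0,1]$ be smooth, nonzero and supported in the interval $U$ of Lemma 1. Put

$$
\Gamma_i^*=\mathbb I(|u_i^\circ-\alpha|\le1)\prod_{l\in\bar N_i}\Gamma(u_l).
$$

Let $\mathcal U_L$ be the set of $i\in(2\mathbb Z)^2$ for which $\bar N_i$ lies in the box. For such $i$, the derivative $\partial\Phi/\partial u_i$ is the difference between the means of $T_i$ under the two boundary conditions. Lemma 1 and monotonicity in the box give

$$
\Gamma_i^*\,\frac{\partial\Phi}{\partial u_i}\ge c\,\Gamma_i^*\sum_{l\in N_i}D_l . \tag{S13}
$$

By the ergodic theorem, the bounded variable $\bar D_L=L^{-2}\sum_{i\in\mathcal U_L}\Gamma_i^*\sum_{l\in N_i}D_l$ converges in mean square to a constant $c_*>0$.

Now move $u$ along the flow $du_i/dt=\Gamma_i^*(u)$, $i\in\mathcal U_L$, keeping $u^\circ$ and the other coordinates fixed. No two moving sites are neighbors. Given the fixed variables, the moving coordinates are therefore independent Gaussians with bounded means, and each follows a smooth, compactly supported vector field on $\mathbb R$.

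At time $t$, each moving coordinate has density $1+O(t)$ relative to its initial law. This density has mean one, so its second moment is $1+O(t^2)$. The joint relative density thus has second moment at most $e^{Ct^2L^2}$. By Cauchy–Schwarz, for every fixed $k$, the mean of $\bar D_L$ at time $t$ tends to $c_*$ uniformly over $0\le t\le k/L$.

Integrating (S13) along the flow shows that $\mathsf E\Phi$ increases by at least $\{cc_*+o(1)\}kL$. For large $k$ this contradicts (S12). Hence $\mu^+=\mu^-$ almost surely.

*Step 2: convergence of the information.* Let $F$ be empty or as in (c). Let $f(u,y)$ be a bounded function of finitely many coordinates, Lipschitz in $(u,\eta)$, and let $f_i$ be its translate to site $i$. Write $\mu_i^{\pm,k}$ for the two extremal laws in the box of radius $k$ around $i$.

For fixed $k$, all but $o(n)$ sites have this box and its boundary inside $V\setminus F$. At these sites, the Markov property and monotonicity give

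$$
|\mu(f_i)-\mu_i^{+,k}(f_i)|\le C\sum_l\{\mu_i^{+,k}(y_l)-\mu_i^{-,k}(y_l)\}, \tag{S14}
$$

where the sum is over the sites on which $f_i$ depends. The same bound holds for the Gibbs distribution on $\mathbb Z^2$.

The mean of the right side is continuous in $\vartheta$. By Step 1, it decreases to zero as $k\to\infty$, and Dini's theorem makes the convergence uniform on $\mathcal T$. For fixed $k$, the quantities $\mu_i^{+,k}(f_i)$ are bounded Lipschitz local functions of $u$. Spatial averages of such functions, and of their products, have variance $O(1/n)$.

Apply these facts to $T_0$ and $T_0T_l$, and sum against the summable function $\varrho(l)$. This gives

$$
\sup_{\vartheta\in\mathcal T}\mathsf E|\mathcal I_n^F-I(\vartheta)|\to0. \tag{S15}
$$

It also shows that $I$ is a uniform limit of continuous functions. Positivity follows from (S1). This proves (a).

*Step 3: the risk.* For $\iota,\iota'\ge c$ and $x$ as in (6), we have $|\Psi(\iota;x)-\Psi(\iota';x)|\le C|\iota-\iota'|n^{-r}$. By (S15) and (S8), $n^r\mathcal R_n$ converges to the expression in (b). The same is true with $\mathcal I_n^F$ in (6). Theorem 2 now gives (b), and the upper bound in Section S1.3 gives (c). ∎

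#### S1.5. Proof of Theorem 4

Let $\Lambda_c$ be the log pseudo-likelihood ratio. Divide the sites into nine classes by their coordinates modulo three. Each class $\mathcal U$ satisfies the conditions of Lemma 5, and its part $\Lambda_{\mathcal U}$ of $\Lambda_c$ satisfies $\mathsf Ee^{\Lambda_{\mathcal U}/2}=\mathsf E\prod_{\mathcal U}\mathcal H_i$. Hölder's inequality gives

$$
\mathsf Ee^{\Lambda_c/18}\le2e^{-cn\mathsf d^2}. \tag{S16}
$$

Also $\Lambda_c(\vartheta,\delta^\dagger)=G\delta^\dagger\cdot\psi+O(|G\delta^\dagger|^2)\ge-Cp$ w.o.p. As in Section S1.2, the maximizer therefore has $\mathsf d\le\rho$ w.o.p. A three-dimensional net and (S16) also give $\Lambda_c(\vartheta',0)\le\ell^2$ w.o.p., uniformly over admissible $\vartheta'$ with $|\vartheta'-\vartheta|\le\rho$.

Let $\psi(\vartheta')$ and $H(\vartheta')$ be the gradient and negative Hessian of the log pseudo-likelihood with respect to the linear predictors, at $(\vartheta',0)$. We omit the argument when $\vartheta'=\vartheta$. Both are independent of $G$. All derivatives involved are bounded and local, so

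$$
|\psi(\vartheta')-\psi|\le C\rho\sqrt n,\qquad |\operatorname{tr}R\{H(\vartheta')-H\}|\le C\rho n,\qquad \|H(\vartheta')\|_{\rm op}\le C .
$$

Given $(z,y)$, at each net point the following bounds hold with probability at least $1-Ce^{-p\ell^2}$:

$$
|G\delta\cdot\{\psi(\vartheta')-\psi\}|+\big|(G\delta)^\top H(\vartheta')G\delta-|\delta|^2\operatorname{tr}RH(\vartheta')\big|\le C\rho^2\ell\sqrt{np},
$$

and $|G\delta|_3^3\le Cn\rho^3$. These errors are $o(p)$. By Taylor's formula, uniformly in the neighborhood,

$$
\Lambda_c(\vartheta',\delta)=\Lambda_c(\vartheta',0)+G\delta\cdot\psi-\tfrac12|\delta|^2\operatorname{tr}(RH)+o(p). \tag{S17}
$$

Differentiating $\mu(\psi)=0$ with respect to $u$ gives

$$
\mu(H)=\mu(\psi S^\top)=J\operatorname{diag}[\mu\{\kappa'(A_l)\}]J^\top .
$$

Lemma 3 and (S14) show that, in probability,

$$
n^{-1}\operatorname{tr}(RH)\to[\psi,S],\qquad n^{-1}\psi^\top R\psi\to[\psi,\psi].
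$$

The first limit is positive, because $\operatorname{tr}R\mu(H)\ge K_0^{-1}\sum_l\mu\{\kappa'(A_l)\}$.

Repeat Steps 2 and 3 of Section S1.2, using (S17) and $\delta^*=G^\top\psi/\operatorname{tr}(RH)$. They give the representation (7) for $\hat\beta^{\mathrm{PL}}$, with $nv_n^2\to1/I_{\mathrm{PL}}$ in probability. For $\hat\beta$, Theorem 1 and (S15) give $nv_n^2\to1/I$.

For either estimator, the squared error is $\{1+o_P(1)\}v_n^2\sum_{j\le p}\lambda_j^{-1}$. Indeed, this quantity has order $p^{a+1}/n$, which dominates both $\rho^2$ and $p^{-2s}$. This proves the convergence of the ratio.

It remains to prove strict inequality. By (A2), $[f,f]\ge K_0^{-1}\mathsf Ef_0^2$. Cauchy–Schwarz gives $I_{\mathrm{PL}}\le I$, with equality only if $\psi_0$ is almost surely a constant multiple of $S_0$. Given $u$, the variable $S_0$ does not involve the response at site $(2,0)$. When $\eta>0$, $\psi_0$ is strictly increasing in that response. Every local configuration has positive probability, so equality is impossible. ∎

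### S2. Proofs of the Lemmas

#### Proof of Lemma 1

As $x\to-\infty$, both $\kappa(x)$ and $\kappa'(x)$ equal $(\pi_1/\pi_0)e^x\{1+O(e^x)\}$. Take $U=[-x_0-1,-x_0]$. When $Y_i$ increases by one, the function $\kappa(A_i+t)-\eta\kappa'(u_i)Y_i$ changes by

$$
(\pi_1/\pi_0)e^{u_i}\big\{e^{t+\eta Y_i}(e^\eta-1)-\eta+O(e^{-x_0})\big\}.
$$

Since $e^\eta-1-\eta\ge\eta_0^2/2$, this is bounded below by a positive constant once $t_0$ is small and $x_0$ is large. ∎

#### Proof of Lemma 2

If $F\ne\emptyset$, the components of $V\setminus F$ are independent under $\mu^t$, and the variance is at most $q^2n^{3/2}$. So let $F=\emptyset$.

In this proof, means $m_j$ and covariances $\chi_{ij}\ge0$ of the responses refer to $\mu^t$. It suffices to show that $\sum_i\mathsf E\chi_{ij}\le n^{1/2+o(1)}$ for each site $j$.

Write $u=u^\circ+\tau g$, where $\tau=\sigma K_0^{-1/2}$, the vector $g$ is standard Gaussian, and $u^\circ$ is an independent Gaussian vector. Let $\mathsf E^\circ$ denote expectation given $u^\circ$. We have $\partial m_j/\partial u_i=\operatorname{Cov}(T_i,y_j)$.

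If $\eta\le\eta_0:=(2d\sup\kappa')^{-1}$, then $\sum_i\partial m_j/\partial u_i\ge\frac12\sum_i\chi_{ij}$. By Gaussian integration by parts, the left side has mean $\tau^{-1}\mathsf E(m_j\sum_ig_i)\le C\sqrt n$. From now on, assume $\eta\ge\eta_0$.

*Step 1: sites at which Lemma 1 applies.* For $i\ne j$, we have $\chi_{ij}=\operatorname{Cov}\{\kappa(A_i+t),y_j\}$. The FKG inequality gives

$$
ce^{-|u_i|}\sum_{l\in N_i}\chi_{lj}\le\chi_{ij}\le C\sum_{l\in N_i}\chi_{lj}. \tag{S18}
$$

Let $\Gamma$ be as in Section S1.4, and put $\Gamma_i=\prod_{l\in\bar N_i}\Gamma(u_l)$. By Lemma 1, FKG and (S18),

$$
\Gamma_i\,\partial m_j/\partial u_i\ge c\,\Gamma_i\chi_{ij}\qquad(i\ne j).
$$

Integration by parts gives

$$
\mathsf E^\circ\sum_i\Gamma_i\frac{\partial m_j}{\partial u_i}=\mathsf E^\circ\Big\{m_j\sum_i\Big(\frac{\Gamma_ig_i}{\tau}-\frac{\partial\Gamma_i}{\partial u_i}\Big)\Big\}.
$$

The terms of the inner sum have conditional mean zero and bounded variance. They are conditionally independent at graph distance greater than two. Therefore

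$$
\sum_i\mathsf E^\circ(\Gamma_i\chi_{ij})\le C\sqrt n . \tag{S19}
$$

*Step 2: removing the factor $\Gamma_i$.* Let $V_i$ be the ball of radius two around $i$, and suppose $j\notin V_i$. The function $f(y_{V_i})=\mu^t(y_j\mid y_{V_i})$ is increasing. Let $o_{ij}=\max f-\min f$. Then

$$
\chi_{ij}=\operatorname{Cov}(y_i,f)\le q\,o_{ij}.
$$

The quantity $o_{ij}$ depends only on the fields $h_l$ with $l\notin V_i$. Hence, given $u^\circ$, it is independent of $\Gamma_i$.

We claim that $o_{ij}\le n^{o(1)}\chi_{ij}$ on the event $\Omega=\{|u|_\infty\le\ell^{2/3}\}$, which holds w.o.p. For $l\in V_i$, the conditional means of $y_l$ and $f$ given $y_{-l}$ are increasing. By FKG,

$$
\chi_{lj}\ge\mu^t\{\operatorname{Cov}(y_l,f\mid y_{-l})\}.
$$

On $\Omega$, every single-site conditional probability, and the probability of every configuration on $V_i$, is at least $n^{-o(1)}$. Thus $\chi_{lj}$ is at least $n^{-o(1)}$ times the largest change in $f$ caused by changing $y_l$ alone. Summing over $l$ gives $o_{ij}\le n^{o(1)}\sum_{l\in V_i}\chi_{lj}$. At most two applications of the first inequality in (S18) bound each term by $n^{o(1)}\chi_{ij}$. This proves the claim.

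Call $i$ *regular* if $|u_l^\circ|\le\ell^{1/3}$ for all $l\in\bar N_i$. For a regular site, $\mathsf E^\circ\Gamma_i\ge e^{-C\ell^{2/3}}=n^{-o(1)}$. Hence

$$
\mathsf E^\circ\chi_{ij}\le q\,\mathsf E^\circ o_{ij}\le n^{o(1)}\mathsf E^\circ(\Gamma_io_{ij})\le n^{o(1)}\{\mathsf E^\circ(\Gamma_i\chi_{ij})+P(\Omega^c\mid u^\circ)\}.
$$

Only boundedly many $i$ have $j\in V_i$. So (S19) yields

$$
\mathsf E\sum_{i\text{ regular}}\chi_{ij}\le n^{1/2+o(1)}. \tag{S20}
$$

*Step 3: the other sites.* Suppose that a given connected set of $k=\lceil\ell\rceil$ sites contains no regular site. Then the sum of $(u_l^\circ)^2$ over its closed neighborhood is at least $k\ell^{2/3}/(d+1)$. The covariance of $u^\circ$ has bounded operator norm, so this event has probability at most $e^{-ck\ell^{2/3}}$. There are at most $nd^{2k}$ connected sets of size $k$. Hence, w.o.p., every connected component $\mathcal C$ of irregular sites has at most $\ell$ sites.

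Let $i\in\mathcal C$ and $j\notin\mathcal C$. The conditional mean of $y_i$ given the responses outside $\mathcal C$ depends only on the outer boundary $\partial\mathcal C$, and it is $q$-Lipschitz. By FKG,

$$
\chi_{ij}\le q\sum_{l\in\partial\mathcal C}\chi_{lj}.
$$

The sites of $\partial\mathcal C$ are regular, and each borders at most $d$ components. Consequently, w.o.p.,

$$
\sum_i\chi_{ij}\le C\ell\Big(1+\sum_{i\text{ regular}}\chi_{ij}\Big).
$$

The lemma follows from (S20). ∎

#### Proof of Lemma 3

Put $t=n^{-1/2-4\varepsilon}$ and

$$
D=\mu^t(|y|_1)-\mu^{-t}(|y|_1)=\int_{-t}^t\operatorname{Var}_{\mu^x}(|y|_1)\,dx .
$$

By Lemma 2, $\mathsf ED\le n^{1-4\varepsilon+o(1)}$. So $\mathcal G=\{D\le n^{1-2\varepsilon}/2\}$ has probability at least $1-n^{-\varepsilon}$.

Let $f$ be $1$-Lipschitz, and let $\nu_x\propto e^{xf}\mu$ for $|x|\le t$. The density of $\nu_x$ is decreasing relative to $\mu^t$ and increasing relative to $\mu^{-t}$. By FKG, $\nu_x$ lies stochastically between these two laws, as does $\mu$.

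The functions $f_\pm=|y|_1\pm f$ are increasing, and $f=(f_+-f_-)/2$. Hence

$$
|\nu_x(f)-\mu(f)|\le\tfrac12(\mu^t-\mu^{-t})(f_++f_-)=D .
$$

Integrating in $x$ gives $\log\mu(e^{\pm t\{f-\mu(f)\}})\le tD$. On $\mathcal G$, Chernoff's inequality bounds the first probability in the lemma by

$$
2\exp(-n^{1/2-6\varepsilon}/2)\le e^{-pn^{3\varepsilon}}.
$$

For the second assertion, split the coordinates of $w$ at the level $|w|n^{-1/2+\varepsilon}$. Apply the first assertion to the small coordinates. The large coordinates have absolute sum at most $|w|n^{1/2-\varepsilon}$. ∎

#### Proof of Lemma 4

We need a bound on partition functions that remains valid after restriction to a set of small probability.

**Lemma 6.** *Fix $(u,y_F)$ in $\mathcal G$, a set $A$ of configurations with $\mu(A)\ge e^{-\ell^2}$, and $0\le\tau\le2\rho$. If $g\sim\mathsf N(0,R)$, then with probability at least $1-2e^{-p\ell^2}$,*

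$$
\big|\log\mu(e^{\tau g\cdot S}\mathbb I_A)-\tfrac12\tau^2n\mathcal I\big|\le p_0 .
$$

*Proof.* Put $p_1=pn^{-3\varepsilon/2}$ and $\mathcal O(y,y')=\tau^2S(y)^\top RS(y')$. This function is $C\tau^2$-Lipschitz in each argument, and $|\mathcal O|\le Cp\ell^2$. For fixed $y'$, it has $\mu$-mean zero in $y$. By Lemma 3, for independent $y,y'\sim\mu$, each of the bounds

$$
|\mathcal O(y,y)-\tau^2n\mathcal I|\le p_1,\qquad |\mathcal O(y,y')|\le p_1 \tag{S21}
$$

fails with probability at most $e^{-pn^{3\varepsilon}}$.

For the upper bound, take $k=\lceil n^{3\varepsilon/4}\rceil$. Integrating over $g$ and using (S21) gives

$$
\begin{aligned}
\mathsf E\{\mu(e^{\tau g\cdot S})^k\}
&=\mu^{\otimes k}\Big[\exp\Big\{\tfrac12\sum_{i,j\le k}\mathcal O(y^i,y^j)\Big\}\Big]\\
&\le e^{k\tau^2n\mathcal I/2+k^2p_1}+k^2e^{-pn^{3\varepsilon}+Ck^2p\ell^2}\\
&\le2e^{k\tau^2n\mathcal I/2+4p}.
\end{aligned}
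$$

By Markov's inequality, the upper bound fails with probability at most $2e^{4p-kp_0}\le e^{-p\ell^2}$.

For the lower bound, let $A'$ be the part of $A$ on which the first bound in (S21) holds. Then $\mu(A')\ge e^{-\ell^2}/2$. Put $\nu=\mu(\cdot\mid A')$ and

$$
Z=\nu(e^{\tau g\cdot S}),\qquad Z'=\nu^{\otimes2}\big[e^{\tau g\cdot\{S(y)+S(y')\}}\,\mathbb I\{|\mathcal O(y,y')|>p_1\}\big].
$$

Gaussian integration and (S21) give

$$
|\log\mathsf EZ-\tfrac12\tau^2n\mathcal I|\le p_1/2,\qquad \mathsf EZ'\le e^{-p}(\mathsf EZ)^2,\qquad \mathsf EZ^2\le2e^{3p_1}(\mathsf EZ)^2 .
$$

Write $g=R^{1/2}g_0$ with $g_0$ standard Gaussian. By the Paley–Zygmund and Markov inequalities, the set

$$
\mathcal K=\{g_0:\ Z\ge\mathsf EZ/2,\ \ Z'\le(\mathsf EZ)^2/n\}
$$

has probability at least $e^{-3p_1}/16$. On this set,

$$
|\nabla_{g_0}\log Z|^2=Z^{-2}\nu^{\otimes2}\big[\mathcal O\,e^{\tau g\cdot\{S(y)+S(y')\}}\big]\le p_1+Cp\ell^2Z'/Z^2\le2p_1 .
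$$

By Gaussian concentration, $g_0$ is within distance $3\ell\sqrt p$ of $\mathcal K$ with probability at least $1-e^{-p\ell^2}$. Since $\log Z$ is convex in $g_0$, it then satisfies

$$
\log Z\ge\log(\mathsf EZ/2)-3\ell\sqrt{2pp_1}.
$$

Finally, $\mu(e^{\tau g\cdot S}\mathbb I_A)\ge\mu(A')Z$, and $\ell^2+p_1+\ell\sqrt{pp_1}=o(p_0)$. ∎

We now prove Lemma 4, working on $\mathcal G$. Take $n^{-2}$-nets for $\vartheta'$ and for $\delta$, with $\vartheta$ in the first. For the observed configuration $y$, define

$$
A_{\vartheta'}=\{y':E_{\vartheta'}(y')\ge E_{\vartheta'}(y)\}.
$$

Outside an event of probability $O(n^{-k})$ for every $k$, three properties hold at all net points.

1. *We have $\mu(A_{\vartheta'})\ge e^{-\ell^2}$.* Given $(z,y_F)$, the variable $\mu(A_{\vartheta'})$ is a $p$-value. It is therefore smaller than $e^{-\ell^2}$ with probability at most $e^{-\ell^2}$. The first net has polynomial size.

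2. *The conclusion of Lemma 6 holds for $G\delta$ and $2G\delta$, both with $A=A_{\vartheta'}$ and without restriction.* The sets $A_{\vartheta'}$ are determined by $(z,y)$, which is independent of $G$. So we may apply Lemma 6 conditionally and take a union bound.

3. *The set $A_w=\{y':|w\cdot(y'-m)|\le p_0\}$ contains $y$, and $\mu(A_w^c)\le e^{-pn^{3\varepsilon}}$.* By Gaussian concentration, each of the bounds $|z|_4\le Cn^{1/4}$ and $|G\delta|_4\le C\rho n^{1/4}$ fails with probability at most $e^{-\sqrt n}$. Then (S4) gives $|w|\le C\rho^2\sqrt n$, so $|w|_1\le Cp\ell^2$. Lemma 3 gives the bound on $\mu(A_w^c)$. Since $y\sim\mu$ given $(X,y_F)$, a union bound gives $y\in A_w$.

By Cauchy–Schwarz and properties 2 and 3,

$$
\mu(e^{G\delta\cdot S}\mathbb I_{A_w^c})\le e^{-pn^{3\varepsilon}/3}. \tag{S22}
$$

Restrict the normalizing sum in (S3) to $A_{\vartheta'}\cap A_w$. By property 2 and (S22), its logarithm is at least

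$$
E_{\vartheta'}(y)+\tfrac12n\mathcal I|\delta|^2-3p_0 .
$$

The term $E_{\vartheta'}(y)$ cancels in (S3), and $y\in A_w$. This proves the upper bound on $\Lambda(\vartheta',\delta)$.

When $\vartheta'=\vartheta$, we have $E_{\vartheta'}=0$. The normalizing sum is then at most

$$
e^{p_0}\mu(e^{G\delta\cdot S})+e^{q|w|_1}\mu(e^{G\delta\cdot S}\mathbb I_{A_w^c})\le\exp\{\tfrac12n\mathcal I|\delta|^2+3p_0\}.
$$

This proves the lower bound. Lipschitz continuity extends both bounds beyond the nets. ∎

#### Proof of Lemma 5

The expectation does not depend on $F$, so take $F=\emptyset$. Primes refer to the candidate parameter.

Call $i\in\mathcal U$ *separating* if $|u_l|$ and $|u_l'|$ are at most $C_1$ on $\bar N_i$, and $|A_i'-A_i|\ge c\mathsf d$ for at least one of the values $Y_i=0$ and $Y_i=1$. At that value, $\mathcal H_i^2\le1-c\mathsf d^2$. The value has conditional probability at least $c$, given all responses outside $N_i$. The sets $N_i$ are disjoint, so successive conditioning gives

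$$
\mu\Big(\prod_{i\in\mathcal U}\mathcal H_i^2\Big)\le\exp\{-c\,\mathsf d^2\times\#(\text{separating sites})\}.
$$

Since $\mathsf d$ is bounded, it remains to show that there are at least $cn$ separating sites with probability at least $1-e^{-cn}$.

Write $u'-u=(\alpha'-\alpha)\mathbf 1+|b'-b|z'$, where $z'\sim\mathsf N(0,R)$; take $z'=z$ if $b'=b$. The pair $(z,z')$ has covariance $\Sigma\otimes R$ for some $2\times2$ correlation matrix $\Sigma$. Decompose it into independent Gaussian parts with covariances

$$
\Sigma\otimes(R-K_0^{-1}I_n)\qquad\text{and}\qquad\Sigma\otimes K_0^{-1}I_n .
$$

With probability at least $1-e^{-cn}$, the first part has squared norm at most $Cn$. It is then bounded by a constant on $\bar N_i$ for at least half of the sites $i\in\mathcal U$. Condition on the first part. The events that these sites are separating are now independent, so it suffices to bound their probabilities below.

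Choose $x_1$ so that $Kd\kappa'\le1/2$ on $(-\infty,-x_1+2K]$. With probability at least $c$, all neighbors $l$ of such a site have $u_l\in[-x_1-1,-x_1]$ and $|z_l'|\le C$. At $Y_i=0$, we then have

$$
A_i'-A_i=|b'-b|z_i'+\Upsilon,\qquad |\Upsilon|\ge\tfrac12|\alpha'-\alpha|-C(|\eta'-\eta|+|b'-b|),
$$

where $\Upsilon$ depends only on the variables at the neighbors.

Given those variables, with probability at least $c$ we have $|z_i|\le C$, $|z_i'|\in[1,2]$ and $z_i'\Upsilon\ge0$. In that case $|A_i'-A_i|\ge|b'-b|+|\Upsilon|$ at $Y_i=0$. The values of $A_i'-A_i$ at $Y_i=0$ and $Y_i=1$ differ by $\eta'-\eta$. So the larger of their absolute values is at least

$$
\max\{|b'-b|+|\Upsilon|,\ \tfrac12|\eta'-\eta|\}\ge c\mathsf d .
$$

Thus, for $C_1$ large, each of these sites is separating with probability at least $c$. A binomial tail bound completes the proof. ∎
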